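# The Intractability of Partially Optimal Routing

Claude

*Autonomous unpublished manuscript*

***Abstract*— In partially optimal routing, users choose end-to-end routes selfishly while each provider minimizes the total latency of its own subnetwork. If every subnetwork has one entry and one exit, the equilibrium solves a convex program. We show that a second entry destroys this structure, even when providers optimize only very roughly. Let latencies be polynomials of degree at most $d$ with nonnegative coefficients, and let $\alpha_d$ be the price of anarchy of selfish routing. By forgoing traffic engineering, one can find in polynomial time an approximate equilibrium in which every provider is within a factor $\alpha_d$ of its optimum. We prove that the problem is PPAD-complete for a factor $(1-o(1))\alpha_d$ as $d\to\infty$, and for some factor above 1 at every fixed $d$. The hard networks are acyclic, have many source-destination pairs, and have at most two entries and one exit per subnetwork. For every $d$, we also exhibit a subnetwork on which no continuous routing rule with a potential function improves on $\alpha_d$. Finally, suppose that users choose their entry and exit points and that providers may levy charges summing to zero within each subnetwork. Then Aumann–Shapley prices reconcile exact traffic engineering with a convex potential and the tight efficiency bound $\alpha_d$, for any number of entries and exits.**

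***Index Terms*— Traffic engineering, overlay routing, price of anarchy, PPAD, potential games.**

## I. Introduction

Traffic in a large network is steered at two levels. Users select the domains that their traffic crosses, and the provider of each domain decides how to carry it from entry to exit. Each level reacts to the other, and neither controls the outcome.

Acemoglu, Johari, and Ozdaglar [1] modeled this interaction as *partially optimal routing* (POR). An optimally routed subnetwork with one entry and one exit behaves like a single link with an increasing latency function. The equilibrium therefore minimizes a convex potential, as in ordinary selfish routing [2]. They showed that for polynomial latencies it also obeys the efficiency bounds of selfish routing [3], [4]. For subnetworks with several entries or exits they obtained bounds only in special cases, and they asked what regulation could prevent bad outcomes.

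Real domains have many entries, and for them a more basic question arises: can the two levels settle at all? Poor interaction and oscillation have been observed in simulations and small models [5]–[7], and aligning the objectives of the two levels has been proposed as a remedy [8]. One might hope that it suffices for users to react slowly, or for providers to accept a routing that is merely good. We show that in the worst case neither suffices.

Throughout, latencies are polynomials of degree at most $d$ with nonnegative coefficients. A provider that lets traffic take shortest internal paths is within the price of anarchy $\alpha_d$ of its optimum. If all providers do so, an equilibrium is easy to compute. Our main result (Theorem 2) is that, for large $d$, almost no better guarantee is tractable. It is PPAD-complete [9] to find a state in which users are in approximate equilibrium and every provider is within a factor $\rho_d$ of its optimum, where

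$$\rho_d>1,\qquad \rho_d\ge \alpha_d/16,\qquad \rho_d/\alpha_d\to1\quad\text{as } d\to\infty .$$

The result assumes nothing about how providers obtain their guarantee. They may use different objectives, heuristics, or past observations, and they may coordinate with each other.

The cause is a one-way influence that traffic engineering creates. When traffic from one entry grows, the provider protects a congested link by diverting traffic from another entry. The first stream thus delays the second without being delayed itself. We show that this effect can amplify signals, even if the provider only slightly improves on the worst case of selfish routing.

Two further results complete the picture. Theorem 1 gives an exact and unconditional threshold for every $d$: on a fixed three-node subnetwork, a continuous routing rule whose effective latencies have a potential cannot guarantee any factor below $\alpha_d$. Theorem 3 gives a remedy when users choose their entry and exit points. Charges that sum to zero within each subnetwork restore a convex potential and the bound $\alpha_d$, while every provider routes optimally.

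The closest earlier hardness results concern class-dependent link latencies (Klimm and Warode [10]) and nonseparable latencies (Griesbach et al. [11]). In those models the asymmetry is written into the latency functions. Here every link has one latency function, which depends only on its own flow and is common to all users. Our reduction starts from the Pure-Circuit problem of Deligkas et al. [12]. The prices in Theorem 3 are those of Aumann and Shapley [13], which were applied to transportation costs in [14] and whose connection with potentials is known [15], [16]. Our contribution there is the efficiency analysis.

Section II describes the model. Section III studies stability and potential functions, and Section IV proves the main theorem. Section V treats balanced charges, and Section VI concludes.

## II. Preliminaries: Two Levels of Routing

### A. Subnetworks and Routes

Fix an integer $d\ge1$. Each link $j$ of a directed network has a latency function $l_j$, a polynomial of degree at most $d$ with nonnegative coefficients. We write $c_j(x)=x\,l_j(x)$.

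The links are partitioned into *subnetworks*. A link that is not subject to traffic engineering forms a subnetwork by itself. A subnetwork $S$ has a set of entry-exit pairs $k$, each with a nonempty set $P_k$ of internal paths. A *route* is a sequence of distinct entry-exit pairs, each beginning where the previous one ends. Every source-destination pair has a fixed demand and a nonempty set of available routes.

A flow on routes determines, for each $S$, a *traffic vector* $\mathbf X=(X_k)$ listing the flow on each of its pairs. The provider chooses a *table* $p$, which consists of a probability distribution $p_k$ on $P_k$ for each $k$. The link flows and *effective latencies* are

$$x_j=\sum_k X_k\sum_{P\in P_k:\,j\in P}p_k(P),\qquad \lambda_k=\sum_{P\in P_k}p_k(P)\sum_{j\in P}l_j(x_j).$$

The cost of the subnetwork and its optimal value are

$$C(\mathbf X,p)=\sum_{j\in S}c_j(x_j)=\mathbf X\cdot\boldsymbol\lambda,\qquad L(\mathbf X)=\min_p C(\mathbf X,p).$$

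We attach the index $S$ when needed. The latency of a route is the sum of the effective latencies of its pairs. A *social optimum* minimizes $\sum_j c_j(x_j)$ over route flows and tables.

In this model users choose their exits. In [1, Example 2] the provider chooses the exit. The distinction is irrelevant in Sections III and IV, where every subnetwork we construct has a single exit.

### B. Selfish Routing

In a *Wardrop equilibrium*, users choose both routes and internal paths so as to minimize latency. These flows minimize the convex function $\sum_j\int_0^{x_j}l_j$ [2]. Define

$$\theta=(d+1)^{-1/d},\qquad \beta=\frac{d\,\theta}{d+1},\qquad \gamma=1-\beta,\qquad \alpha_d=\frac1\gamma .$$

Every latency function in our class satisfies

$$x'\,l(x)\le x'\,l(x')+\beta\,x\,l(x)\qquad\text{for all }x,x'\ge0, \tag{1}$$

and the worst ratio of equilibrium cost to optimal cost is $\alpha_d$ [4], [17]. We have $\alpha_1=4/3$ and $\alpha_d=\Theta(d/\log d)$. Since $\theta\le1$, we also have $\gamma\ge1/(d+1)$.

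### C. Partially Optimal Routing

**Definition 1** Let $\rho\ge1$ and $\varepsilon\ge0$. A route flow and a table for each subnetwork form a *$(\rho,\varepsilon)$-equilibrium* if:

(a) every route with positive flow has latency within $\varepsilon$ of the least latency available to its source-destination pair; and

(b) $C_S(\mathbf X^S,p^S)\le\rho\,L_S(\mathbf X^S)+\varepsilon$ for every subnetwork $S$.

A $(1,0)$-equilibrium is a *POR equilibrium*. When each subnetwork has one entry and one exit, this is the notion studied in [1].

## III. Partially Optimal Routing and Stability

Our negative results rest on one small subnetwork.

**Definition 2 (Switch)** The *switch* has a rigid entry $r$, a flexible entry $f$, and one exit. A main link with latency $x^d$ leads from $r$ to the exit. A bypass with latency $1$ leads from $f$ to the exit. A link with latency $0$ leads from $f$ to $r$.

Write $\mathbf X=(U,V)$ for the traffic entering at $r$ and $f$, and put $T=U+V$. A table is the fraction $q\in[0,1]$ of flexible traffic sent over the bypass. The main link carries $x=T-qV$, and

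$$\lambda_r=x^d,\qquad \lambda_f=x^d+q(1-x^d),\qquad C=x^{d+1}+qV. \tag{2}$$

Taking $q=0$ shows that $L\le T^{d+1}$. If $U\le\theta\le T$, the unique optimal flow is $x=\theta$, and $L=T-\beta$. In that range $\lambda_f$ increases with $U$, while $\lambda_r$ is constant. The next example shows what this one-way influence can do.

**Example 1** Take two rescaled switches $A$ and $B$, each with main latency $x$ and bypass latency $4$. When $U\le2\le T$, optimal routing gives $\lambda_r=2$ and $\lambda_f=2+2(T-2)/V$. Each flexible entry receives one unit of local traffic. Two further source-destination pairs have unit demand and two prescribed routes each.

- Pair 1 sends $z_1$ through the flexible entry of $A$ and a link of latency $4/3$. The rest crosses both switches by their rigid entries.
- Pair 2 sends $z_2$ through the rigid entry of $A$ and the flexible entry of $B$. The rest uses the rigid entry of $B$ and a link of latency $8/3$.

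The traffic vectors are $(1-z_1+z_2,\,1+z_1)$ and $(2-z_1-z_2,\,1+z_2)$, and both satisfy $U\le2\le T$. Put $u=z_1-\frac12$ and $v=z_2-\frac12$. For the two pairs, the latency of the first route minus that of the second is

$$F_1=\frac{2(3v-u)}{3(1+z_1)},\qquad F_2=\frac{-2(3u+v)}{3(1+z_2)} .$$

The only equilibrium is $u=v=0$. To see this, consider any other point. The sign pattern is invariant under quarter turns, so we may assume $v\ge|u|$ and $v>0$. At an equilibrium, $F_1>0$ would force $u=-\frac12$ and hence $v=\frac12$. But then $F_2>0$ would force $v=-\frac12$.

Now let users adjust by $\dot z_i=-g_i(z)F_i(z)$ near the equilibrium, where the rates $g_i$ are positive and continuous. Then $\dot u=h_1(z)(u-3v)$ and $\dot v=h_2(z)(3u+v)$ with positive continuous $h_i$. If $h_i^*$ are their equilibrium values,

$$\frac{d}{dt}\left(\frac{u^2}{h_1^*}+\frac{v^2}{h_2^*}\right)=(2+o(1))(u^2+v^2)\qquad\text{as }(u,v)\to0 .$$

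Thus no trajectory starting elsewhere converges to the equilibrium, however slowly the users adjust.

In selfish routing, the potential function excludes such behavior. It is natural to ask whether a provider can keep a potential by giving up part of its optimality. A *rule* for the switch is a continuous function $q:\{U\ge0,\,V>0\}\to[0,1]$. It *has a potential* if the resulting $(\lambda_r,\lambda_f)$ is the gradient of a function on $\{U>0,\,V>0\}$. Selfish routing inside the switch is such a rule, and it satisfies $C\le\alpha_dL$.

**Theorem 1** For every $d\ge1$, every continuous rule for the switch that has a potential satisfies $\sup_{\mathbf X}C/L\ge\alpha_d$.

*Proof:* We may assume that $C\le\alpha_dL$ everywhere. We will show that $q=0$ on the segment $U+V=1$. At $\mathbf X=(0,1)$ this gives $C=1$ and $L=\gamma$, which proves the theorem.

We first find curves on which $q$ is constant. The argument is the method of characteristics for solutions with little regularity, as in [18]. Let $\Phi$ be the potential, put $t=\ln V$ and $\Psi(U,t)=\Phi(U,e^t)-e^t$, and write $\ell=\lambda_r$. By (2),

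$$\Psi_U=\ell,\qquad \Psi_t=-(1-q)V(1-\ell)=-H(U,\ell),$$

where $H(U,\ell)=(\ell^{1/d}-U)(1-\ell)$. The function $H$ is smooth for $\ell>0$ and concave in $\ell$. Note that $\ell\ge U^d>0$ when $U>0$.

By Peano's theorem, a solution of $U'(t)=H_\ell(U,\ell(U,t))$ passes through every point with $U>0$. Along it, put $\ell_h=\ell(U+h,t)$ for small $h$. Concavity gives

$$\frac{d}{dt}\big[\Psi(U+h,t)-\Psi(U,t)\big]=(\ell_h-\ell)H_\ell(U,\ell)+H(U,\ell)-H(U+h,\ell_h)\ \ge\ h(1-\ell_h).$$

Integrate over a compact interval, divide by $h$, and let $h\to0$ from each side. This yields $\ell'=1-\ell=-H_U$ along the curve. Hence both $c=V(1-\ell)$ and $H=(1-q)c$ are constant on it. If $c\ne0$, then $q$ is constant as well.

Suppose now that $q>0$ at a point $(1-V,V)$ with $0<V<1$. There $x=1-qV$, so $0<c\le dqV^2$. Follow the curve toward smaller values $W$ of the flexible traffic. As long as $U>0$, it is given by

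$$U=(1-c/W)^{1/d}-(1-q)W .$$

This expression is nonpositive at $W=c$, so the curve reaches a point $(0,W)$ with $c\le W<V$. By continuity, $q$ and $c$ have the same values at that point. There $x=(1-q)W$ and $L\le W^{d+1}$, so

$$W(1-W^d)\le c\le dqV^2,\qquad q\le\big(\alpha_d-(1-q)^{d+1}\big)W^d. \tag{3}$$

Combining these inequalities and dividing by $q$ gives

$$1\le\big(\alpha_d-(1-q)^{d+1}\big)\,\frac{d\,V^2\,W^{d-1}}{1-W^d}. \tag{4}$$

Since $W<V$, inequality (4) fails for small $V$. Thus, if $q(1-V,V)>0$ for some $V\in(0,1)$, the infimum $V_*$ of such values lies in $(0,1)$, and $q(1-V_*,V_*)=0$. Let $V\downarrow V_*$ through such values. Then $q\to0$, and (3) gives $W\le dq/(1-V^d)\to0$. The right side of (4) tends to $0$ if $d\ge2$, and to $V_*^2/3$ if $d=1$. This is a contradiction. Hence $q=0$ on the open segment and, by continuity, at $(0,1)$. ∎

## IV. Complexity of Partially Optimal Routing

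The absence of a potential leaves open the possibility that some other procedure finds an equilibrium. We now consider arbitrary algorithms. The degree $d$ is fixed, the data are rational, and routes and internal paths are listed in the input.

**Theorem 2** For every $d\ge1$ there are constants $\rho_d>1$ and $\varepsilon_d>0$, with

$$\rho_1=1.001,\qquad \rho_d\ge\frac{\alpha_d}{16},\qquad \rho_d\ge\left(1-O\Big(\frac1{\sqrt{\log d}}\Big)\right)\alpha_d\ \text{ as }d\to\infty,$$

such that the following hold.

(a) For $1\le\rho\le\rho_d$, finding a $(\rho,\varepsilon_d)$-equilibrium is PPAD-complete. Hardness holds for acyclic networks in which all routes are available, every subnetwork is a single link or a switch, and all demands and coefficients lie in a finite set depending only on $d$.

(b) For $\rho\ge\alpha_d$, a $(\rho,\varepsilon)$-equilibrium of any instance can be found in time polynomial in the input size and $\log(1/\varepsilon)$.

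Consider any deterministic protocol for users and providers whose rounds can be simulated in polynomial time. By part (a), it cannot always settle at a $(\rho_d,\varepsilon_d)$-equilibrium within polynomially many rounds, unless every problem in PPAD is solvable in polynomial time.

*Proof:* Hardness is proved in three steps. Lemma 1 shows that an approximately optimal switch amplifies signals. Lemma 2 shows that selfish users can be made to connect switches through prescribed affine maps. We then build circuits from these parts. Membership in PPAD and part (b) are proved last.

### A. Amplification

**Definition 3 (Amplifier)** A *$\rho$-amplifier* consists of vectors $\mathbf X^0,\mathbf a,\mathbf b_1,\dots,\mathbf b_M\in\mathbb R^2$, numbers $m_0,\dots,m_M$, and positive numbers $B,G$ with $MG>B$, subject to the following requirements. The vector

$$\mathbf X(w,\mathbf z)=\mathbf X^0+w\,\mathbf a+\sum_{c=1}^M z_c\mathbf b_c$$

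is strictly positive for all $(w,\mathbf z)\in[0,1]^{1+M}$. Whenever the switch carries this traffic with $C\le\rho L$:

- (A1) $|\mathbf a\cdot\boldsymbol\lambda-m_0|<B$.
- (A2) If $w=0$, then $\mathbf b_c\cdot\boldsymbol\lambda-m_c>G$ for every $c$.
- (A3) For every $c$, if $w=1$ and $z_1=\dots=z_{c-1}=1$, then $\mathbf b_c\cdot\boldsymbol\lambda-m_c<-G$.

We think of $w$ as the input and of the $z_c$ as outputs. The input pushes each of the $M$ outputs with force $G$, and is pushed back with force at most $B$.

The definition is robust in the following sense. There is a $\delta_0>0$ such that (A1)–(A3) remain true whenever the actual traffic is within $\delta_0$ of $\mathbf X(w,\mathbf z)$ and is routed with $C\le\rho L+\delta_0$. Otherwise, a sequence of violations with $\delta_0\to0$ would have a limit point violating the definition, since $C$, $L$, and $\boldsymbol\lambda$ are continuous. The same argument shows that a small perturbation of an amplifier is an amplifier. We may therefore take its data to be rational.

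**Lemma 1** For every $d$ there is a $\rho_d$-amplifier, where $\rho_d$ satisfies the bounds in Theorem 2.

*Proof of Lemma:* We give two constructions and take the largest factor they provide.

*First construction.* Let $M=1$ and

$$\mathbf X^0=\theta\,(0.1,\,0.9),\qquad \mathbf a=\theta\,(0.3,\,0),\qquad \mathbf b_1=\theta\,(0.6,\,-0.6).$$

Then $U\le\theta$, $T=\theta(1+0.3w)$, and $0.3\theta\le V\le0.9\theta$. By (2),

$$-\mathbf b_1\cdot\boldsymbol\lambda=0.6\,\theta\,q\,(1-x^d).$$

For $\rho=1$ we have $x=\theta$, so $\mathbf a\cdot\boldsymbol\lambda$ is constant. Moreover, $q=0$ when $w=0$, and $q\ge1/3$ when $w=1$. Hence (A1)–(A3) hold for some $G>0$ and every $B>0$, which gives a $1$-amplifier. By robustness it is a $\rho$-amplifier for some $\rho>1$.

For $d=1$ we can take $\rho=1.001$. Here $C-L=(x-\frac12)^2$ and $L\le0.4$, so $|x-\frac12|\le0.02$. Thus $\mathbf a\cdot\boldsymbol\lambda\in[0.072,\,0.078]$. The quantity $-\mathbf b_1\cdot\boldsymbol\lambda=0.3(T-x)(1-x)/V$ is at most $0.0208$ when $w=0$, and at least $0.0416$ when $w=1$. The values $m_0=0.075$, $B=0.004$, $m_1=-0.031$, and $G=0.01$ meet the definition.

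*Second construction.* When $\rho$ is large, the provider is forced to divert only a small amount of traffic. This amount is a large fraction of $V$ when $V$ is small, so we let the outputs halve $V$ repeatedly.

Assume $\alpha_d\ge16$. Let $M=\lfloor\log_2(\alpha_d/4)\rfloor\ge2$, fix $\kappa\in(0,1]$, and set

$$\mathbf X^0=\left(\tfrac12-4\gamma,\ \tfrac12\right),\qquad \mathbf a=\big((4+\kappa)\gamma,\ 0\big),\qquad \mathbf b_c=2^{-c-1}(1,-1).$$

On the whole cube, $V\ge2^{-M-1}\ge2\gamma$ and $T\le1+\kappa\gamma$. Hence $0<U\le1-\gamma\le\theta$. It follows that $L\le(1+\kappa)\gamma$: if $T\ge\theta$ then $L=T-\beta$, and otherwise $L\le\theta^{d+1}=\theta-\beta\le\gamma$.

Suppose that $\rho(1+\kappa)\gamma<1$, and put

$$s=\big(\rho(1+\kappa)\gamma\big)^{d/(d+1)}<1 .$$

Since $x^{d+1}\le C\le\rho L$, we have $x^d\le s$. Therefore

$$0\le\mathbf a\cdot\boldsymbol\lambda\le5\gamma s,\qquad -\mathbf b_c\cdot\boldsymbol\lambda=2^{-c-1}q(1-x^d).$$

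If $w=0$, then $T=1-4\gamma\le\beta^4$. Since $\beta^d\le\theta^d=1/(d+1)\le\gamma$, we get $L\le T^{d+1}\le\gamma^4$. Thus $qV\le C\le\gamma^3$, so $q\le\gamma^2/2$ and

$$-\mathbf b_c\cdot\boldsymbol\lambda\le\gamma^2/8 .$$

If $w=1$ and $z_1=\dots=z_{c-1}=1$, then $V\le2^{-c}$ and $qV=T-x\ge\kappa\gamma$. Thus

$$-\mathbf b_c\cdot\boldsymbol\lambda\ge\kappa\gamma(1-s)/2 .$$

Take $m_0=5\gamma s/2$, and place $-m_c$ midway between the last two bounds. Suitable $B$ and $G$ then exist whenever

$$M\left(\frac{\kappa(1-s)}2-\frac\gamma8\right)>5s. \tag{5}$$

First take $\kappa=1$ and $\rho=\alpha_d/16$. Since $d+1\ge\alpha_d\ge16$, we have $s\le8^{-15/16}<1/7$. The left side of (5) is at least $6/7-1/64>5/7$, so (5) holds.

Next, when $M>144$, take $\kappa=4/\sqrt M$ and $\rho=(1-3\kappa)\alpha_d$. Then $s\le(1-2\kappa)^{1/2}\le1-\kappa$. The left side of (5) is at least $8-M\gamma/8>5$, so (5) holds again. Since $M=\Theta(\log d)$, this gives the asymptotic bound. ∎

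### B. Connecting Subnetworks

A *scheme* consists of variables $\xi_i\in[0,1]$, thresholds $\tau_i$, and a collection of switches and single links. Each such subnetwork $S$ is assigned an affine traffic vector

$$\mathbf X^S(\boldsymbol\xi)=\mathbf X^S(\mathbf 0)+\sum_i\xi_i\,\mathbf a_i^S$$

that is strictly positive on the cube.

Fix $\rho$. A *$\delta$-solution* specifies $\boldsymbol\xi$ and, for each $S$, an actual traffic vector and a table. The actual traffic must be within $\delta$ of $\mathbf X^S(\boldsymbol\xi)$ in each coordinate and must be routed with $C\le\rho L+\delta$. In addition, the *forces*

$$F_i=\sum_S\mathbf a_i^S\cdot\boldsymbol\lambda^S-\tau_i$$

must satisfy

$$F_i>\delta\ \Rightarrow\ \xi_i=0,\qquad F_i<-\delta\ \Rightarrow\ \xi_i=1. \tag{6}$$

A family of schemes is *bounded* if all its data lie in one finite set of rationals, each variable occurs in boundedly many subnetworks, and each subnetwork involves boundedly many variables.

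**Lemma 2** For every bounded family and every $\delta>0$, there is an $\varepsilon>0$ with the following property. Each scheme in the family can be converted in polynomial time into a network whose $(\rho,\varepsilon)$-equilibria yield $\delta$-solutions. The network is acyclic, all routes are available, every subnetwork is a single link or a switch, and all its data lie in a fixed finite set.

*Proof of Lemma:* We may assume that $\delta\le1$ is rational. Choose a rational $\mu\in(0,1]$ such that every coordinate $a^S_{ik}$ is an integer multiple of $\mu$. For each variable $i$ and each entry $k$ of each $S$, create $|a^S_{ik}|/\mu$ *feeders*. Call them positive or negative according to the sign of $a_{ik}^S$. Let $K\ge1$ bound the number of feeders of any variable or entry, and set

$$\eta=\frac{\delta}{2K},\qquad \varepsilon=\frac{\delta}{K+1}.$$

Let $N$ be a large integer, fixed below, and put $Q=N(\mu+\eta)$. The network contains the subnetworks of the scheme, with no links leaving their exits, and the following additions.

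1) Each entry $k$ of each $S$ sends local traffic $\min_{\boldsymbol\xi}X_k^S(\boldsymbol\xi)$ to the exit of $S$.

2) Each feeder $h$ has its own link $e_h$ with latency $Nx$. It also has its own source, which sends $\mu+2\eta$ to the exit of its subnetwork. A direct link of latency $Q$ joins this source to that exit. Links of latency $0$ join the source to the tail of $e_h$, and the head of $e_h$ to the feeder's entry.

3) Each variable $i$ has its own source and destination, with demand $\mu$, joined by two internally disjoint paths. Path 0 traverses the links $e_h$ of the positive feeders of $i$, and path 1 those of its negative feeders. On these paths each $e_h$ is followed by a link of latency $Q+2$. Each path ends with a link of constant nonnegative latency. These two constants are chosen so that, if every $e_h$ had latency $Q$, the latency of path 1 minus that of path 0 would be $-\tau_i/\mu$.

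The network is acyclic, and each source-destination pair has boundedly many routes. The pair of variable $i$ has exactly two routes, since traffic that enters a subnetwork of the scheme cannot go beyond its exit. Let $\xi_i$ be the fraction of its demand on path 1.

The traffic that can enter a subnetwork of the scheme is bounded independently of $N$. Its effective latencies are therefore at most some constant $\Lambda$. Fix $N$ with $N\eta>\Lambda+1$.

Consider a $(\rho,\varepsilon)$-equilibrium, and let $h$ be a feeder of variable $i$ and entry $k$. It uses no route containing a link of latency $Q+2$, since its direct link has latency $Q$. It therefore sends some amount $f_h$ through $e_h$ into entry $k$, and the rest directly. Put $o_h=\mu\xi_i$ if $h$ is positive, and $o_h=\mu(1-\xi_i)$ if $h$ is negative. The link $e_h$ carries $\mu-o_h+f_h$, so the latency of the feeder's indirect route minus that of its direct route is

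$$\Delta_h=N(f_h-o_h-\eta)+\lambda_k .$$

If $f_h=0$, then $\Delta_h\le-N\eta+\Lambda<-1$. If $f_h=\mu+2\eta$, then $\Delta_h\ge N\eta>1$. Both cases contradict equilibrium. Hence both routes are used and $|\Delta_h|\le\varepsilon$, which has two consequences.

First, $|f_h-o_h|\le2\eta$. The local traffic at entry $k$ plus the sum of $o_h$ over its feeders is exactly $X_k^S(\boldsymbol\xi)$. The actual traffic is thus within $2\eta K=\delta$ of this value. It is routed with $C\le\rho L+\delta$ because $\varepsilon\le\delta$.

Second, the latency of $e_h$ is within $\varepsilon$ of $Q-\lambda_k$. The latency of path 1 minus that of path 0 is therefore within $K\varepsilon$ of $F_i/\mu$. If $F_i>\delta$, this difference exceeds $\delta-K\varepsilon=\varepsilon$, so $\xi_i=0$. The case $F_i<-\delta$ is symmetric, and (6) follows. ∎

### C. The Reduction

An instance of Pure-Circuit is a set of nodes and gates in which every node is the output of exactly one gate. Cycles are allowed. A solution assigns each node a value in $\{0,1,\bot\}$ so that the following conditions hold.

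- NOT: if the input is $0$ or $1$, the output is its negation.
- NOR: if both inputs are $0$, the output is $1$. If either input is $1$, the output is $0$.
- PURIFY (one input and two outputs): at least one output is in $\{0,1\}$. If the input is $0$ or $1$, both outputs equal it.

**Proposition 1 (Deligkas et al. [12, Corollary 2.3])** Pure-Circuit with these gates is PPAD-complete, even if every node is the input of exactly one gate.

Fix a rational $\rho_d$-amplifier. Since $MG>B$, there is a positive integer $n$ with $nG>(n+1)B/M$. Choose $\delta>0$ with

$$\delta<\min\Big\{\delta_0,\ \tfrac18,\ \tfrac12nB,\ nG-(n+1)B/M\Big\}.$$

Given a circuit, we build a scheme. Each node $v$ receives a variable $w_v$ and a chain of layers numbered $j=n,\dots,120n$. Layer $j$ has $M$ variables $\mathbf z_{vj}=(z_{vj1},\dots,z_{vjM})$ and $j$ switches, each with traffic $\mathbf X(w_{vj},\mathbf z_{vj})$. Here $w_{vn}=w_v$, and $w_{v,j+1}$ denotes the mean of the coordinates of $\mathbf z_{vj}$. Let $u_v$ be the mean of the variables in the last layer.

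Let $u$ and $u'$ denote these final means for the inputs of the gate whose output is $v$. Define

$$\sigma_v=\begin{cases}2u-1&\text{for NOT},\\ 2(u+u')-1&\text{for NOR},\\ 1-4u&\text{for the first output of PURIFY},\\ 3-4u&\text{for the second output of PURIFY}.\end{cases}$$

Node $v$ also receives a single link with latency $4nBx$ and traffic $4+\sigma_v+w_v\in[1,8]$.

In a $\delta$-solution, let $E_v$ be the latency of this link minus $18nB$. Then

$$\Big|E_v-4nB\big(\sigma_v+w_v-\tfrac12\big)\Big|\le\tfrac12nB,\qquad |E_v|\le15nB. \tag{7}$$

Choose the thresholds so that the forces are

$$F(w_v)=E_v+\sum_{S\in\text{layer }n}(\mathbf a\cdot\boldsymbol\lambda^S-m_0),\qquad F(z_{vjc})=R_{vj}+\sum_{S\in\text{layer }j}(\mathbf b_c\cdot\boldsymbol\lambda^S-m_c),$$

where the layers are those of $v$, and

$$R_{vj}=\frac1M\sum_{S\in\text{layer }j+1}(\mathbf a\cdot\boldsymbol\lambda^S-m_0)\quad(j<120n),\qquad R_{v,120n}=\frac1M\sum_{v'}\frac{\partial\sigma_{v'}}{\partial u_v}E_{v'} .$$

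The last sum has at most two nonzero terms, with coefficients of absolute value at most $4$. In particular, these schemes form a bounded family. By (A1) and (7), every layer satisfies

$$|R_{vj}|\le(j+1)B/M<jG-\delta. \tag{8}$$

Suppose that $\sigma_v\ge1$. By (7) and (A1), $F(w_v)>\frac32nB-nB>\delta$, so $w_v=0$. Whenever $w_{vj}=0$, (A2) and (8) give $F(z_{vjc})>\delta$ for every $c$, so $\mathbf z_{vj}=\mathbf 0$. Induction over the layers gives $u_v=0$.

Suppose instead that $\sigma_v\le-1$. Then $F(w_v)<-\delta$, so $w_v=1$. Whenever $w_{vj}=1$, (A3) and (8) force $z_{vj1}=1$, then $z_{vj2}=1$, and so on up to $z_{vjM}=1$. Induction over the layers gives $u_v=1$. We have shown that

$$\sigma_v\ge1\ \Rightarrow\ u_v=0,\qquad \sigma_v\le-1\ \Rightarrow\ u_v=1. \tag{9}$$

Assign node $v$ the value $u_v$ if $u_v\in\{0,1\}$, and $\bot$ otherwise. By (9), the NOT and NOR gates are satisfied, and PURIFY copies an input of $0$ or $1$ to both outputs. For an arbitrary input $u$, the first output of PURIFY is $1$ if $u\ge\frac12$, and the second is $0$ if $u\le\frac12$. The assignment therefore solves the circuit.

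Lemma 2 now supplies $\varepsilon_d$ and proves hardness for $\rho=\rho_d$. Hardness for smaller $\rho$ follows, since every $(\rho,\varepsilon_d)$-equilibrium is then a $(\rho_d,\varepsilon_d)$-equilibrium.

### D. Upper Bounds

The remaining arguments are standard. Below, $\Gamma$ denotes a sufficiently large number of polynomial bit length, computable from the instance.

For membership in PPAD it suffices to treat $\rho=1$. The route fractions and tables form a point $\mathbf y$ in a product of simplices. Assign each route its latency, and each internal path $P$ its marginal cost $\sum_{j\in P}c_j'(x_j)$. Let $\mathbf J(\mathbf y)$ be the vector of these costs, and let $\phi(\mathbf y)$ be the Euclidean projection of $\mathbf y-\mathbf J(\mathbf y)$ onto the product.

The map $\phi$ is computable in polynomial time and has a Lipschitz constant of polynomial bit length. For such maps, finding $\mathbf y$ with $\|\phi(\mathbf y)-\mathbf y\|_\infty\le\delta$ is in PPAD [19]. Within each simplex, every option in the support of $\phi(\mathbf y)$ is within $2\delta$ of the cheapest option under $\mathbf J(\mathbf y)$. It is therefore within $\Gamma\delta$ of the cheapest under $\mathbf J(\phi(\mathbf y))$. Since $C$ is convex in the table, each subnetwork satisfies $C\le L+\Gamma\delta\sum_kX_k$ at $\phi(\mathbf y)$. For small enough $\delta$, this point is a $(1,\varepsilon_d)$-equilibrium.

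For part (b), minimize the convex function $\sum_j\int_0^{x_j}l_j$ over route flows and internal path flows. Measure a route by the shortest internal paths of its pairs. Define the *excess* of a route or internal path as its length minus that of the shortest alternative. The sum of flow times excess is the first-order optimality gap of this program. Since the gradient is Lipschitz, the ellipsoid method makes this gap at most $\delta^2$ in time polynomial in the input size and $\log(1/\delta)$.

At most $\delta$ units of flow then have excess above $\delta$. Form tables from the internal flows, using a shortest path for each idle pair. Move all table weight and route flow with excess above $\delta$ to shortest alternatives. In the resulting state, every route and internal path in use is within $\Gamma\delta$ of the shortest. If $x^*$ is an optimal flow for the traffic of a subnetwork, then (1) gives

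$$C\le\sum_jx_j^*\,l_j(x_j)+\Gamma\delta\sum_kX_k\le L+\beta C+\Gamma\delta\sum_kX_k .$$

A sufficiently small $\delta$ of polynomial bit length thus yields an $(\alpha_d,\varepsilon)$-equilibrium. This completes the proof of Theorem 2. ∎

## V. Partially Optimal Routing with Balanced Charges

By Theorem 1, a continuous routing rule cannot in general combine local optimality with a potential. We now allow a provider to charge some entry-exit pairs and compensate others, with zero net revenue. Users minimize latency plus charges, measured in a common unit. Subnetworks may have any number of entries and exits.

Fix a subnetwork, and let $x$ be an optimal flow for the traffic $\mathbf X$. Define the marginal costs

$$g_k(\mathbf X)=\min_{P\in P_k}\sum_{j\in P}c_j'(x_j).$$

Each $c_j$ is linear or strictly convex, so $c_j'(x_j)$ is the same for all optimal flows. Since limits of optimal flows are optimal, $\mathbf g$ is continuous. An optimal flow uses only paths that attain the minimum. Hence, if $x'$ is optimal for $\mathbf X'$,

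$$L(\mathbf X')-L(\mathbf X)\ge\sum_jc_j'(x_j)(x_j'-x_j)\ge\mathbf g(\mathbf X)\cdot(\mathbf X'-\mathbf X). \tag{10}$$

The *Aumann–Shapley prices* and their potential are

$$\boldsymbol\pi(\mathbf X)=\int_0^1\mathbf g(t\mathbf X)\,dt,\qquad \Phi(\mathbf X)=\int_0^1\frac{L(t\mathbf X)}t\,dt .$$

Integrating (10) gives

$$\mathbf X\cdot\boldsymbol\pi(\mathbf X)=L(\mathbf X),\qquad \Phi(\mathbf X')-\Phi(\mathbf X)\ge\boldsymbol\pi(\mathbf X)\cdot(\mathbf X'-\mathbf X). \tag{11}$$

Thus $\Phi$ is convex, with continuous gradient $\boldsymbol\pi$. No other continuous gradient field on the orthant satisfies the first identity, because that identity determines the potential along every ray from the origin.

Let each provider route optimally and charge $\pi_k-\lambda_k$ per unit of traffic on pair $k$. The charges use only local information, and by (11) they sum to zero. In particular, nothing is paid in a subnetwork with one entry and one exit, so the model of [1] is a special case. A *balanced equilibrium* is a route flow that uses only routes with the least total price $\sum_k\pi_k$.

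**Theorem 3** Consider any instance of the model of Section II, with latencies that are polynomials of degree at most $d$ with nonnegative coefficients.

(a) The balanced equilibria are exactly the minimizers of the convex function $\sum_S\Phi_S(\mathbf X^S)$. In particular, one exists.

(b) The total latency of every balanced equilibrium is at most $\alpha_d$ times that of a social optimum, and this bound is tight.

(c) Scale all demands by $t$. Let $C^{B}(t)$ and $C^{W}(t)$ be the total latencies of a balanced equilibrium and of a Wardrop equilibrium. Then

$$\int_0^1\frac{C^{B}(t)}t\,dt\le\int_0^1\frac{C^{W}(t)}t\,dt .$$

Traffic engineering can raise total latency at a particular demand [1]. Part (c) says that, with balanced charges, it cannot raise the expected latency per unit of traffic when the scale of demand is uniform on $[0,1]$. Verbree and Cherukuri [20] made a related observation for Braess' paradox.

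*Proof:* Part (a) holds because the equilibrium condition is the first-order optimality condition for this convex function.

For part (b) we need two estimates. If a link flow $x'$ carries $\mathbf X'$, then $tx'$ carries $t\mathbf X'$. Therefore

$$\Phi(\mathbf X')\le\sum_j\int_0^{x_j'}l_j. \tag{12}$$

Also, scaling an optimal flow for $t\mathbf X$ by $1/t$ shows that $L(t\mathbf X)\ge t^{d+1}L(\mathbf X)$ for $0<t\le1$. Therefore

$$\Phi(\mathbf X)\ge L(\mathbf X)/(d+1). \tag{13}$$

Let $\mathbf X$ be the equilibrium traffic of a subnetwork $S$. Let $\mathbf X^*$ and $x^*$ be its traffic and link flows at a social optimum. Applying (11) with $\mathbf X'=\mathbf X^*/\theta$, and then (12) and (13), we obtain

$$\mathbf X^*\cdot\boldsymbol\pi(\mathbf X)\le\theta\,\Phi(\mathbf X^*/\theta)+\theta\big(L(\mathbf X)-\Phi(\mathbf X)\big)\le\sum_{j\in S}\theta\int_0^{x_j^*/\theta}l_j+\beta L(\mathbf X).$$

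For $0\le m\le d$, convexity of the exponential function gives $\theta^{-m}=(d+1)^{m/d}\le m+1$. Applied to each monomial of $l_j$, this shows that $\theta\int_0^{x/\theta}l_j\le c_j(x)$. Hence

$$\mathbf X^*\cdot\boldsymbol\pi(\mathbf X)\le\sum_{j\in S}c_j(x_j^*)+\beta L(\mathbf X).$$

The equilibrium uses only cheapest routes, so summing over subnetworks gives

$$\sum_SL_S(\mathbf X^S)=\sum_S\mathbf X^S\cdot\boldsymbol\pi^S\le\sum_S\mathbf X^{*S}\cdot\boldsymbol\pi^S\le\sum_jc_j(x_j^*)+\beta\sum_SL_S(\mathbf X^S).$$

This proves the bound. It is attained by unit demand on two separately owned parallel links with latencies $x^d$ and $1$.

For part (c), let $\psi(t)$ be the minimum of $\sum_S\Phi_S$ at scale $t$. At the equilibrium prices for scale $t>0$, every flow of scale $t'$ pays at least $(t'/t)\,C^B(t)$. By (11),

$$\psi(t')-\psi(t)\ge(t'-t)\,C^B(t)/t .$$

Thus $C^B(t)/t$ is a subgradient of the convex function $\psi$. Since $\psi(t)\to0$ as $t\to0$, its integral over $[0,1]$ equals $\psi(1)$. The same argument shows that $\int_0^1C^W(t)\,dt/t$ is the minimum of $\sum_j\int_0^{x_j}l_j$ at scale $1$. By (12), this minimum is at least $\psi(1)$. ∎

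## VI. Concluding Remarks

The tractability of partially optimal routing in [1] does not survive a second entry point. For polynomial latencies of high degree, and unless PPAD is solvable in polynomial time, the best worst-case guarantee that providers can be given at an efficiently computable equilibrium is asymptotically the one they get without traffic engineering. Balanced local charges restore both the convex structure and the efficiency bound of the single-entry theory.

Several questions remain open.

1) The complexity threshold is determined only asymptotically, and the convergence in Theorem 2 is slow. For affine latencies, factors between $1.001$ and $4/3$ are unresolved.

2) The reduction uses many source-destination pairs and many switches. We do not know the complexity when either number is bounded.

3) Theorem 3 assumes that users choose their exits and value latency equally. It would be useful to know what balanced charges can achieve without these assumptions.
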